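# On the Hardest Distribution to Cluster by Nearest Neighbor Classification: Sharp Bounds and Conformal Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition of the data space can be scored by the generalization error of a classifier trained on the labels it induces. We determine how large the best score can be for the nearest neighbor classifier. For every non-atomic distribution on $\mathbb R^d$, $d\ge2$, some partition with both clusters of mass at least $1/50$ is learned from $n$ examples with error at most $(c_d+o(1))n^{-1/d}$ times the chance error. The constant $c_d$ is explicit and optimal. It is attained only by the isotropic Student distributions with $d$ degrees of freedom, the stereographic images of the uniform distribution on the sphere. The underlying result is a sharp $L^1$ analogue of Hersch's eigenvalue inequality: at fixed volume, the round sphere uniquely maximizes the sparsest cut in its conformal class, and among all metrics when $d=2$. For cluster masses prescribed in a fixed interval $[a,1-a]$, and all sufficiently large $d$ depending on $a$, we prove the stronger statement that the round sphere maximizes the isoperimetric profile in its conformal class. In particular, it has the largest Cheeger constant in that class in high dimension.

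## 1 Introduction

Discriminative clustering prefers a labeling of the data that a classifier can learn easily. Yang et al. [1] develop this principle for the plug-in classifier and the nearest neighbor classifier (NN), and bound both errors by sums of pairwise similarities. They also relate the plug-in bound to the weighted boundary volume $\int_S p$ of Low Density Separation [2], where $p$ is the density and $S$ is the cluster boundary.

This framework ranks the labelings of one distribution. It does not say whether the best labeling is good, because it does not say what score a distribution without clusters would receive. The quantity $\int_S p$ has no absolute scale, since it changes with the unit of length. The error of the NN does not change with the unit of length, so we can ask which distribution makes the best labeling hardest to learn.

We answer this question asymptotically in every dimension $d\ge2$, with the error measured relative to chance (Theorem 1). The extremal distribution is neither Gaussian nor uniform on a domain. It is a Student distribution. The boundary volume associated with nearest neighbors is $\int_Sp^{1-1/d}$ [3, 4], which is the area of $S$ in the conformal metric $p^{2/d}|dx|^2$. Our result is therefore a sharp upper bound for an isoperimetric constant in a conformal class (Theorem 2). In high dimension we also obtain the sharp bound when the cluster masses are prescribed (Theorem 3).

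Bounds of the correct order are well known. Miller, Teng, Thurston and Vavasis [5] separate nearest neighbor graphs by lifting the points to a sphere, applying a Möbius map and cutting along a random great sphere. Spielman and Teng [6] use a similar lift for spectral partitioning. We use this construction, with the centering of Hersch [7]. For the first Laplace eigenvalue the round sphere is conformally extremal [7, 8], since a single centering makes all linear test functions admissible. No centering makes all hemispheres balanced. The bounds we know for the $p$-Laplacian with $p\ne2$ [9], the Cheeger constant [10] and volume-splitting hypersurfaces [11] lose constant factors. Sharp results exist under additional structure. Pu's averaging argument [12] covers antipodally symmetric metrics, [13] treats the min-max width of conformally flat three-spheres of positive Ricci curvature, and [14] treats the shortest bisecting curve of a planar convex set.

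We assume no symmetry, curvature bound or convexity. The main observation is that a density which unbalances the hemispheres also shrinks the great spheres, and the second effect is always the larger (Lemma 1). For prescribed masses we add a Crofton inequality for spheres placed at the quantiles of the distribution (Lemma 2).

## 2 Formulation of Clustering by Unsupervised Nearest Neighbor Classification

Throughout, $d\ge2$, $r=1-1/d$, and $P$ is a non-atomic distribution on $\mathbb R^d$ whose absolutely continuous part has density $p$.

**Definition 1.** *A hypothetical labeling is a Borel set $E\subset\mathbb R^d$. Let $X,X_1,\dots,X_n$ be i.i.d. from $P$, and let $X'$ be the nearest neighbor of $X$ among the $X_i$, with ties broken by index. The generalization error of $E$ is*
$$R_n(E)=\Pr[\mathbb 1_E(X)\ne\mathbb 1_E(X')].$$
*The chance error is $R_1(E)=2P(E)(1-P(E))$, and the best relative error is*
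$$N_n(P)=\inf\Big\{\frac{R_n(E)}{R_1(E)}:\ \tfrac1{50}\le P(E)\le\tfrac{49}{50}\Big\}.$$

For absolutely continuous $P$, the error is exactly the total pairwise similarity between the two clusters:
$$R_n(E)=\iint|\mathbb 1_E(x)-\mathbb 1_E(y)|\;n\big(1-P(B(x,|x-y|))\big)^{n-1}\,dP(x)\,dP(y).\tag{1}$$

Let $\sigma$ be the uniform probability measure on $\mathbb S^d$. For $x_0\in\mathbb R^d$ and $\ell>0$, let $T(x)$ be the inverse stereographic image of $(x-x_0)/\ell$. The pullback of $\sigma$ under $T$ has density
$$p_{x_0,\ell}(x)=\frac1{|\mathbb S^d|}\Big(\frac{2\ell}{\ell^2+|x-x_0|^2}\Big)^d .\tag{2}$$
We call these the *Student distributions*. By Hersch's lemma [7, 8], $x_0$ and $\ell$ can be chosen so that the image $\mu$ of $P$ is *centered*, that is, $\int x\,d\mu=0$. Fix such a choice, and let $f$ be the density with respect to $\sigma$ of the absolutely continuous part of $\mu$. The *deficit* of $P$, or of $f$, is
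$$D=1-\int f^r d\sigma=1-\int p^{1-1/d}\,p_{x_0,\ell}^{1/d}\,dx .\tag{3}$$
By Jensen's inequality $0\le D\le1$, and $D=0$ only if $P$ is a Student distribution.

Statements about cluster boundaries use one assumption.

**(A)** $P$ is absolutely continuous, and $p$ is lower semicontinuous.

Under (A), $f$ is lower semicontinuous once it is set to zero at the pole. Identify $E$ with $T(E)$, and define the normalized weighted volume of its reduced boundary by
$$\operatorname{Per}_f(E)=\frac1{|\mathbb S^{d-1}|}\int_{\partial^* T(E)}f^r\,d\mathcal H^{d-1}=\frac{|\mathbb S^d|^r}{|\mathbb S^{d-1}|}\int_{\partial^*E}p^r\,d\mathcal H^{d-1}.\tag{4}$$
This quantity is unchanged when $\mu$ and $E$ are moved by the same Möbius map.

Write $C(e,\tau)=\{x\in\mathbb S^d:x\cdot e>\tau\}$. Under $\sigma$, the variable $x\cdot e$ has density $w(\tau)=w_0(1-\tau^2)^{(d-2)/2}$. Here $w_0\le\sqrt{d/2\pi}$, and the ratio tends to one as $d\to\infty$. If $A_\varphi(e,\tau)$ denotes the average of $\varphi$ over $\partial C(e,\tau)$, then
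$$\operatorname{Per}_f(C(e,\tau))=(1-\tau^2)^{(d-1)/2}A_{f^r}(e,\tau).\tag{5}$$
Define $\tau_v$ by $\sigma(C(e,\tau_v))=v$, and put $I_d(v)=(1-\tau_v^2)^{(d-1)/2}$. The spherical isoperimetric inequality says that $\operatorname{Per}_1(E)\ge I_d(\sigma(E))$.

## 3 Sharp Generalization Bounds

The supporting lemmas are stated in the Appendix, and the proofs are given in the supplementary section that follows it.

### 3.1 Sharp Bound for the Nearest Neighbor Classifier

Let $V_d$ be the volume of the unit ball, and put
$$c_d=\frac2\pi\,\Gamma\Big(1+\frac1d\Big)\Big(\frac{|\mathbb S^d|}{V_d}\Big)^{1/d}.$$
Thus $c_2=2/\sqrt\pi$, and $c_d\to2/\pi$ as $d\to\infty$.

**Theorem 1.** *(Hardest Distribution to Cluster) For every $d\ge2$ and every non-atomic distribution $P$ on $\mathbb R^d$,*
$$\limsup_{n\to\infty}n^{1/d}N_n(P)\le c_d\,(1-D/15).\tag{6}$$
*This bound holds even if labelings are restricted to balls and half-spaces. For a Student distribution, $n^{1/d}N_n(P)\to c_d$. Hence the Student distributions are the only maximizers of the left side of (6).*

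No smoothness, tail or support condition is needed. The labeling in (6) is a hemisphere of the centered lift.

#### 3.1.1 Connection to Low Density Separation

The corresponding statement about boundaries is the following.

**Theorem 2.** *(Sharp Sparsest Cut) Let $d\ge2$ and assume (A). There is a ball or half-space $E$ with $v=P(E)\in[\frac1{50},\frac{49}{50}]$ and*
$$\operatorname{Per}_f(E)\le(1-D/15)\cdot4v(1-v).\tag{7}$$
*For the density (2), every set $E$ of locally finite perimeter satisfies $\operatorname{Per}_f(E)\ge4P(E)(1-P(E))$.*

Up to a constant, the ratio $\operatorname{Per}_f(E)/v(1-v)$ is the limiting normalized cut of nearest neighbor graphs found in [3]. Theorem 2 gives the largest possible optimal value of that functional.

### 3.2 Sharp Bound for Prescribed Cluster Masses

Theorem 2 lets the distribution choose the cluster masses. To prescribe them, let $\mathcal A$ be the class of finite Boolean combinations of spherical caps, each identified with its regular open version, and put
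$$J_f(v)=\lim_{\delta\downarrow0}\ \inf\{\operatorname{Per}_f(E):E\in\mathcal A,\ |\mu(E)-v|<\delta\}.$$

**Theorem 3.** *(Sharp Isoperimetric Profile) For every $a\in(0,\frac12]$ there are $d_0(a)$ and $c(a)>0$ with the following property. If $d\ge d_0(a)$ and (A) holds, then*
$$J_f(v)\le(1-c(a)D)\,I_d(v)\qquad\text{for all }v\in[a,1-a].\tag{8}$$
*For the density (2), $J_f=I_d$.*

The threshold $d_0(a)$ does not depend on the distribution, and (8) has no asymptotic error term. We have not computed $d_0(a)$.

## 4 Application to Conformal Geometry

For a metric $g$ on $\mathbb S^d$, the sparsest cut and the Cheeger constant are
$$\Phi(g)=\inf_E\frac{\operatorname{Area}(\partial E)}{\operatorname{Vol}(E)\operatorname{Vol}(E^c)},\qquad h(g)=\inf_E\frac{\operatorname{Area}(\partial E)}{\min\{\operatorname{Vol}(E),\operatorname{Vol}(E^c)\}}.$$
At fixed total volume, $\Phi$ is proportional to $\inf_u\int|\nabla u|/\int|u-\bar u|$, where $\bar u$ is the mean of $u$. It is thus an $L^1$ analogue of the first eigenvalue.

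**Corollary 1.** *Let $g$ be a smooth metric on $\mathbb S^d$ with the same volume as the round metric $g_0$. If $d\ge3$, assume that $g$ is conformal to $g_0$.*

1. *For every $d\ge2$, $\Phi(g)\le\Phi(g_0)$, with equality only if $g$ is round.*
2. *For every $d\ge2$, $h(g)\le1.32\,h(g_0)$.*
3. *If $d\ge d_0(a)$ and $v\in[a,1-a]$, the least area enclosing a fraction $v$ of the volume is at most its value for $g_0$, with equality only if $g$ is round. In particular, $h(g)\le h(g_0)$ when $d\ge d_0(\frac12)$.*

For comparison, the inequalities of Cheeger and Hersch give $h(g)\le2\sqrt2\,h(g_0)$ on $\mathbb S^2$.

## 5 Conclusion

Clustering by nearest neighbor classification has an absolute scale. In the large-sample limit, every non-atomic distribution is at least as easy to cluster as the Student distribution, and every non-Student one is strictly easier. We proved this in all dimensions $d\ge2$ for the error relative to chance, and proved the corresponding boundary inequality for prescribed masses in high dimension. We do not know whether $J_f(v)\le I_d(v)$ holds for all $d$ and $v$. In particular, the sharp Cheeger bound on $\mathbb S^2$ is not settled here.

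## Appendix

From now on densities and integrals on $\mathbb S^d$ are with respect to $\sigma$, and $\mathbb E_e$ denotes expectation over $e\sim\sigma$. For any density $f$, centered or not, we write $D=1-\int f^r$.

**Lemma 1.** *(Imbalance of Hemispheres) Let $d\ge2$, and let $\mu$ be a centered probability measure on $\mathbb S^d$ with absolutely continuous part $f$. Put $b(e)=\int\operatorname{sgn}(x\cdot e)\,d\mu(x)$ and $Q=\mathbb E_e\,b^2$. Then $Q\le0.1215$ and $Q\le\frac67D$.*

**Lemma 2.** *(Crofton Inequality for Quantile Spheres) Let $f$ be a continuous positive density and $v\in(0,1)$. Define $\tau(e)$ by $\mu(C(e,\tau(e)))=v$. Write the points of $\partial C(e,\tau(e))$ as $\tau e+\sqrt{1-\tau^2}\,\xi$, with $\xi$ a unit vector orthogonal to $e$, and let $\bar\xi(e)$ be the $f$-weighted mean of $\xi$. Then for every continuous $\varphi\ge0$,*
$$\mathbb E_e\big[(1-|\bar\xi(e)|)\,A_\varphi(e,\tau(e))\big]\le\int\varphi .$$

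**Lemma 3.** *(Smoothness of Slice Averages) Fix $B>1$ and $L>0$, and consider a sequence of densities $f$ with $d\to\infty$ and $D\to0$. Put $f_B=\min(f,B^d)$. Suppose that $|\varphi|\le|f_B-1|$ and $|\int\varphi|+|\int x\varphi|=O(D)$. With $s=\sqrt d\,\tau$, let*
$$A^*_\varphi(e)=\sup_{|s|\le L}\big(|A_\varphi|+|\partial_sA_\varphi|\big).$$
*Then $\mathbb E_e\int A_\varphi^2\,w\,d\tau=o(D)$ and $\mathbb E_e(A_\varphi^*)^2=o(D)$.*

**Lemma 4.** *(Small Deficit) For $a\in(0,\frac12]$ there are $d_1$ and $D_1>0$ with the following property. If $d\ge d_1$, $v\in[a,1-a]$, and $f$ is a centered lower semicontinuous density with $D<D_1$, then some cap $C$ has $\mu(C)=v$ and $\operatorname{Per}_f(C)\le(1-D/2)I_d(v)$.*

**Lemma 5.** *(Near-Extremal Densities) Consider a sequence of centered lower semicontinuous densities with $d\to\infty$. If $v_d\in[a,1-a]$ for a fixed $a>0$, and $J_f(v_d)\ge I_d(v_d)-o(1)$, then $D\to0$.*

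## Supplementary Material: Proofs of the Theorems and Lemmas

### S.1 Proof of Lemma 1

A random hemisphere separates $x$ and $y$ with probability $\arccos(x\cdot y)/\pi$. Hence
$$Q=\frac2\pi\iint\arcsin(x\cdot y)\,d\mu\,d\mu.$$
The Goemans–Williamson inequality [15] states that $\frac2\pi\arccos t\ge0.8785(1-t)$. Since $\mu$ is centered, it gives $Q\le0.1215$. Put $q=\sqrt Q\le0.3486$. We may assume $q>0$.

**A test function.** Write $\kappa(t)=\frac2\pi(\arcsin t-t)=\sum_j\kappa_jt^j$. The sum is over odd $j\ge3$, and $0\le\kappa_j\le1/(\pi j)$. Define
$$u(x)=\frac1q\int\kappa(x\cdot y)\,d\mu(y).$$
This function is odd, and centering gives $\int u\,d\mu=q$. The kernel $\kappa(x\cdot y)$ is positive semidefinite, so every finite signed measure $\nu$ satisfies
$$\Big(\int u\,d\nu\Big)^2\le\iint\kappa(x\cdot y)\,d\nu\,d\nu.\tag{9}$$

We need three estimates on $u$. First, a point mass in (9) gives $|u|\le\sqrt{1-2/\pi}\le0.603$.

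Second, let $H$ be the operator with kernel $\operatorname{sgn}(x\cdot y)$. By the Funk–Hecke formula it annihilates even harmonics, and its eigenvalues in odd degree satisfy $h_1=2w_0/d$ and $h_{k+2}=-kh_k/(k+d+1)$. By centering, $b=H\mu$ has no component of degree one, and $qu=Hb$. Therefore
$$\int u^2\le h_3^2\le\frac2{\pi d(d+2)^2},\qquad\text{with }h_3^2=\frac1{64}\text{ when }d=2.\tag{10}$$

Third, the sharp logarithmic Hardy–Littlewood–Sobolev inequality [16, 17] states that every bounded probability density $\varphi$ satisfies
$$d\iint\log\frac1{|x-y|}\,(\varphi(x)-1)(\varphi(y)-1)\le\int\varphi\log\varphi .$$
The kernel equals a constant plus $\frac12\sum_{j\ge1}(x\cdot y)^j/j$, and each power of $x\cdot y$ is positive semidefinite. Thus (9) gives $(\int u\varphi)^2\le\frac2{\pi d}\int\varphi\log\varphi$. By the Gibbs variational principle,
$$\int e^{\alpha u}\le e^{\alpha^2/(2\pi d)}\qquad(\alpha\in\mathbb R).\tag{11}$$

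If $|\lambda u|<1$, apply Hölder's inequality to $f^r=(f(1-\lambda u))^r(1-\lambda u)^{-r}$. This gives
$$1-D\le(1-\lambda q)^r\,Z^{1/d},\qquad Z=\int(1-\lambda u)^{1-d}.\tag{12}$$

**The case $d=2$.** Take $\lambda=2.5q$, so that $|\lambda u|\le0.526$. By oddness and (10),
$$Z=\int(1-\lambda^2u^2)^{-1}\le1+0.14Q.$$
Thus $(1-D)^2\le1-2.36Q$, and $D\ge1.18Q$.

**The case $3\le d\le12$.** Take $\lambda=2q$, so that $|\lambda u|\le z_0:=0.421$. The even part of $(1-z)^{1-d}$ has nonnegative Taylor coefficients. For $|z|\le z_0$ it is therefore at most $1+z^2(1-z_0)^{1-d}/(2z_0^2)$. By (10),
$$\frac{Z-1}d\le\frac{7.2\cdot1.73^{\,d-1}}{d^2(d+2)^2}\,Q\le0.11Q.$$
The last step holds because the coefficient is log-convex in $d$ and is below $0.11$ at $d=3$ and $d=12$. Hence $1-D\le(1-\frac43Q)(1+0.11Q)$, and $D\ge1.22Q$.

**The case $d\ge13$.** Again take $\lambda=2q$. For $|z|\le z_0$ we have $-\log(1-z)\le z+0.71z^2$. Thus $Z\le\int e^{\alpha u+\beta u^2}$, with $\alpha=2(d-1)q$ and $\beta=2.84(d-1)Q$.

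Put $\varepsilon=2\beta/(\pi d)\le1.81rQ\le0.22$. Write $e^{\beta u^2}=\mathbb E\,e^{\sqrt{2\beta}Gu}$ with $G$ standard normal, and apply (11). This gives
$$\log Z\le-\frac12\log(1-\varepsilon)+\frac{\alpha^2}{2\pi d(1-\varepsilon)},$$
and so
$$\frac{\log Z}d\le\frac{(0.905/d+0.637r)\,rQ}{1-\varepsilon}\le0.66\,rQ\,(1+2.33Q).$$
Using $\log(1-2Q)\le-2Q-2Q^2$ and $r\ge\frac{12}{13}$ in (12), we obtain $\log(1-D)\le-y$ with $y=1.23Q+0.42Q^2$. Hence $D\ge y-y^2/2\ge1.18Q$.

In all three cases $D\ge\frac76Q$. ∎

### S.2 Proof of Theorem 2

By (5), $\mathbb E_e\operatorname{Per}_f(C(e,0))=1-D$. A hemisphere of mass $v$ has $4v(1-v)=1-b^2$, and $v\in[\frac1{50},\frac{49}{50}]$ means $|b|\le\frac{24}{25}$. By Lemma 1,
$$\mathbb E_e\big[1-b^2;\ |b|\le\tfrac{24}{25}\big]\ge1-\big(\tfrac{25}{24}\big)^2Q\ge1-\tfrac{14}{15}D.\tag{13}$$
Since $1-D\le(1-D/15)(1-\frac{14}{15}D)$, some hemisphere with $|b|\le\frac{24}{25}$ satisfies (7). Up to complementation, its preimage is a ball or a half-space.

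For the density (2) we may take $f=1$, by Möbius invariance. Differentiation gives
$$I_d''(v)=-(d-1)\,w_0^{-2}\,(1-\tau_v^2)^{-(d+1)/2}.$$
So $I_d$ is concave, and $-I_d''$ increases with $|v-\frac12|$. It follows that $I_d$ is a concave function of $(2v-1)^2$. Its endpoint values are $1$ and $0$, so $I_d(v)\ge4v(1-v)$. The spherical isoperimetric inequality completes the proof, since the pole is removable for perimeter when $d\ge2$. ∎

### S.3 Proof of Theorem 1

**Upper bound.** Let $\theta_n$ be the spherical distance between $TX$ and $TX'$.

As in [5], place around each of the $n+1$ points the open ball that reaches its nearest neighbor. Two centers subtend an angle greater than $\pi/3$ at any other common point of their balls. The overlap of these balls is therefore bounded in terms of $d$. Their images are caps, so the sum of the $d$-th powers of the cap radii is at most a constant $C_d$. The closed cap belonging to $X$ contains $TX$ and $TX'$. By exchangeability, $\mathbb E\,\theta_n^d\le2^dC_d/n$. Thus $n^{1/d}\theta_n$ is uniformly integrable.

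Now condition on $X=x$ and use differentiation of measures. At almost every point of the singular part, $n^{1/d}\theta_n\to0$ in probability. At almost every point of the absolutely continuous part, $nV_d\,p(x)|x-X'|^d$ converges in law to a standard exponential variable. The local stretch of $T$ at $x$ is $(|\mathbb S^d|\,p(x)/f(Tx))^{1/d}$. Consequently
$$n^{1/d}\,\mathbb E_e R_n(T^{-1}C(e,0))=\frac{n^{1/d}\,\mathbb E\,\theta_n}\pi\longrightarrow\frac{c_d}2(1-D).$$
The chance error of a hemisphere is $(1-b^2)/2$ for almost every $e$. Division by (13), which also holds for singular $\mu$, proves (6).

**Lower bound for (2).** We use the following result [18, Section 4]. Let $U$ be a cube. Let $\eta\ge0$ be bounded, radial, nonincreasing and compactly supported, and continuous and positive at $0$. As $\epsilon\to0$, the functionals
$$\epsilon^{-d-1}\iint_{U\times U}\eta\Big(\frac{x-y}\epsilon\Big)|u(x)-u(y)|\,dx\,dy$$
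$\Gamma$-converge in $L^1(U)$ to $\int\eta(z)|z_1|dz$ times the total variation of $u$. Moreover, bounded sequences with bounded energy are precompact in $L^1(U)$.

Let $E_n$ be labelings with masses in $[\frac1{50},\frac{49}{50}]$ and with $n^{1/d}R_n(E_n)$ bounded. Suppose $0<p_-\le p\le p_+$ near $U$, and fix $L$. For $x,y\in U$ with $|x-y|\le Ln^{-1/d}$, the kernel in (1), including the two densities, is at least
$$(1-o(1))\,np_-^2\exp(-np_+V_d|x-y|^d).$$
So any subsequence of $E_n$ has a further subsequence converging in $L^1_{\rm loc}$ to a set $E$ of locally finite perimeter. Along it, $P(E_n)\to P(E)$.

Sum the lower bounds over a grid of cubes whose faces carry no perimeter of $E$. Then let $L\to\infty$ and let the mesh tend to zero. Since $\int e^{-|z|^d}|z_1|dz=2V_{d-1}\Gamma(1+1/d)/d$ and $|\mathbb S^d|=2\pi V_{d-1}$, the result is
$$\liminf n^{1/d}R_n(E_n)\ge\tfrac12c_d\operatorname{Per}_1(E)\ge c_d\,R_1(E).$$
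The last step is Theorem 2. Together with (6), this gives $n^{1/d}N_n(P)\to c_d$. ∎

### S.4 Proof of Lemma 2

By the implicit function theorem, $\tau(e)$ is $C^1$, with tangential gradient $\sqrt{1-\tau^2}\,\bar\xi(e)$. By compactness, $|\tau|$ and $|\bar\xi|$ are bounded away from $1$.

Fix $x$, and put $F(e)=x\cdot e-\tau(e)$. Along any meridian from $-x$ to $x$, the function $F$ goes from negative to positive. At a zero we have $x=\tau e+\sqrt{1-\tau^2}\,\xi$, where $\xi$ is the direction of the meridian. The derivative of $F$ there is
$$\sqrt{1-\tau^2}\,(1-\bar\xi\cdot\xi)\ge\sqrt{1-\tau^2}\,(1-|\bar\xi|)>0.$$
Hence each meridian contains exactly one zero. The density of the polar angle at that zero is $\sqrt{1-\tau^2}\,w(\tau)$. Therefore, uniformly in $x$,
$$\limsup_{\epsilon\downarrow0}\ \mathbb E_e\Big[\frac{\mathbb 1\{|x\cdot e-\tau(e)|<\epsilon\}}{2\epsilon\,w(\tau(e))}\,(1-|\bar\xi(e)|)\Big]\le1.$$
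Multiply by $\varphi(x)$ and integrate in $x$. The integral of $\varphi$ against the fraction tends to $A_\varphi(e,\tau(e))$, which proves the lemma. ∎

### S.5 Proof of Lemma 3

Put $\Psi(z)=rz+1-r-z^r\ge0$, so that $\int\Psi(f)=D$. For every fixed $B'>1$ and large $d$, we have $\Psi(z)\ge(r-1/B')z$ when $z\ge B'^d$. Hence
$$\mu\{f>B'^d\}=O(D).\tag{14}$$

Let $W(z)=(z-1)^2/\Psi(z)$. For $z\le3$ we have $\Psi''\ge c/d$, so $W\le Cd$. For $z>1$, the inequality $\sinh(rt)\le r\sinh t$ gives $\Psi(z)\ge r(z-1)(1-z^{-1/(2d)})$. These bounds and the hypothesis on $\varphi$ give
$$W(z)\le C(1+z)\Big(1+\frac d{\log(2+z)}\Big),\qquad \varphi^2\le\Psi(f_B)W(f_B),\qquad\int\Psi(f_B)\le D.\tag{15}$$

We first show that if $0\le Y\le1$ and $\sigma(Y>y)\le Ce^{-cdy}$ for all $y$, then
$$\int Y^{3/2}W(f_B)=o(1),\tag{16}$$
uniformly in $Y$. The region where $2+f_B\le e^{cdY/2}$ contributes at most $Cd\int Y^{3/2}e^{cdY/2}=O(d^{-1/2})$. Elsewhere the integrand is at most $CY^{1/2}(1+f)$. We have $\int Y^{1/2}\to0$, and for fixed $\delta>0$,
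$$\int Y^{1/2}f\le(2\delta/c)^{1/2}+Ce^{-\delta d}+\mu\{f>e^{\delta d}\}.$$
Now (14) proves (16).

Let $P_k$ be the Gegenbauer polynomials for $\mathbb S^d$ with $P_k(1)=1$. Let $n_k$ be the dimension of the space of harmonics of degree $k$, and let $\varphi_k$ be the component of $\varphi$ in that space. Put
$$\mathcal E_k=\|\varphi_k\|_2^2/n_k=\iint P_k(x\cdot y)\varphi(x)\varphi(y).$$
We claim that
$$\sum_{k\ge0}(1+k^4)\,\mathcal E_k=o(D).\tag{17}$$
By hypothesis, $\mathcal E_0+\mathcal E_1=O(D^2)$.

*Degree two.* We have $\mathcal E_2=(\int\chi\varphi)^2$ for a harmonic $\chi$ of degree two with $\|\chi\|_2=n_2^{-1/2}\le2/d$, and hence $|\chi|\le1$. Harmonics of degree two satisfy $\|\chi\|_j\le(j-1)\|\chi\|_2$ for $j\ge2$ [19]. So $Y=|\chi|$ has the tail required in (16). By Cauchy–Schwarz, $\mathcal E_2\le D\int\chi^2W(f_B)=o(D)$.

*Higher degrees.* Laplace's formula reads $P_k(t)=\mathbb E(t+i\sqrt{1-t^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-1}$. The modulus $\rho$ of the base satisfies $\rho\le|t|+|\zeta|$ and $1-\rho^2=(1-t^2)(1-\zeta^2)$. For large $d$ it follows that
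$$K(t):=\sum_{k\ge3}k^4|P_k(t)|\le C\,\mathbb E\frac{\rho^3}{(1-\rho^2)^5}\le C\,\frac{|t|^3+d^{-3/2}}{(1-t^2)^5}.$$
By (15),
$$2|\varphi(x)\varphi(y)|\le\Psi(f_B(x))W(f_B(y))+\Psi(f_B(y))W(f_B(x)).$$
Hence
$$\sum_{k\ge3}k^4\mathcal E_k\le D\,\sup_x\int K(x\cdot y)\,W(f_B(y))\,d\sigma(y).$$
Put $t=x\cdot y$. The region $1-t^2\ge(2B)^{-2}$ contributes $o(1)$ to the last integral, by (16) with $Y=t^2$ and by $\int W(f_B)\le Cd$. On the remaining region $W(f_B)\le CdB^d$, so it contributes at most $Cd^{3/2}B^d(2B)^{12-d}=o(1)$. This proves (17).

Finally, $A_\varphi(e,\tau)=\sum_k\varphi_k(e)P_k(\tau)$. The Gegenbauer polynomials satisfy
$$\int(1-\tau^2)^j\,(P_k^{(j)})^2\,w\,d\tau\le\frac{(k(k+d-1))^j}{n_k}\le\frac{(k^2d)^j}{n_k},\qquad j=0,1,2.$$
The case $j=0$ and (17) give the first assertion. On $|s|\le L$, both $1-\tau^2$ and the density of $s$ are bounded below. So (17) gives $\mathbb E_e\|A_\varphi\|^2_{H^2(-L,L)}=o(D)$ in the variable $s$. The embedding of $H^2(-L,L)$ into $C^1$ gives the second assertion. ∎

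### S.6 Proof of Lemma 4

We first treat continuous positive densities with $D>0$, under the weaker centering condition $|\int xf|\le D$. It suffices to find the cap eventually along any sequence with $d\to\infty$ and $D\to0$. Constants may depend on $a$. Fix $L$ with $L\ge\sqrt d\,|\tau_v|+1$ along the sequence.

Split the density and the boundary weight at two different heights:
$$f=1+\varphi+f^+,\quad 1+\varphi=\min(f,1.01^d);\qquad f^r=1+\psi+\psi^+,\quad1+\psi=\min(f,20^d)^r.$$
By (14), $\int f^+=O(D)$. Where $f>20^d$, we have $f^r\le f/20$ and $\Psi(f)\ge0.9f$. Thus
$$\int\psi^+\le D/18,\qquad\int\psi\le-D.\tag{18}$$
Lemma 3 applies to $\varphi$. It also applies to $\psi$, because $|\psi|\le|f_{20}-1|$ and $\psi=r(f_{20}-1)-\Psi(f_{20})$.

**Step 1: the quantile moves little.** Let $\tau(e)$ be as in Lemma 2, and put
$$Y=\mu(C(e,\tau_v))-v,\qquad Z=\sigma(C(e,\tau(e)))-v,\qquad\Delta=\sqrt d\,(\tau(e)-\tau_v).$$
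Then $\mathbb E_eY=0$. Also $|Y|\le(\int A_\varphi^2w)^{1/2}+\int f^+$, so $\mathbb E_eY^2=o(D)$.

Let $\mathcal G_1=\{A_\varphi^*\le0.1,\ |Y|\le c\}$, for a small constant $c$. Its complement has probability $o(D)$. On $\mathcal G_1$, the $\mu$-density of $\sqrt d\,x\cdot e$ is bounded below on $[-L,L]$. Hence $|\Delta|+|Z|\le C|Y|\le a$ there.

Up to sign, $Y+Z$ is the $(\mu-\sigma)$-measure of the band between the two caps. Therefore, on $\mathcal G_1$,
$$|Y+Z|\le C|Y|A_\varphi^*+\int_{\rm band}f^+.$$
The first term has expectation $o(D)$. For each fixed $\delta>0$, the expectation of the second over $\mathcal G_1$ is at most
$$\big(C\delta+\Pr(\mathcal G_1,\ |\Delta|>\delta)\big)\int f^+=(C\delta+o(1))\int f^+.$$
Since $\delta$ is arbitrary,
$$\mathbb E_e[\,|Y+Z|;\mathcal G_1]=o(D).\tag{19}$$

**Step 2: the quantile sphere rarely carries much excess mass.** Let $M_0$ and $M_1$ be the averages of $1+\varphi$ and $f^+$ over $\partial C(e,\tau(e))$. On $\mathcal G_1$ we have $M_0\ge0.9$.

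On $\mathbb S^{d-1}$ we have $\mathbb E\,e^{\alpha\xi_1}\le e^{\alpha^2/(2d)}$. It follows that a probability density bounded by $\Lambda$ has mean of length at most $\sqrt{2\log\Lambda/d}$. Taking $\Lambda=1.01^d/0.9$ shows that the $(1+\varphi)$-weighted mean of $\xi$ has length at most $\frac14$. Hence
$$1-|\bar\xi|\ge\frac34\,\frac{M_0}{M_0+M_1}\qquad\text{on }\mathcal G_1.$$
Put $\mathcal G=\mathcal G_1\cap\{M_1\le0.1\}$. On $\mathcal G_1\setminus\mathcal G$ we have $(1-|\bar\xi|)M_1\ge\frac1{15}$, and on $\mathcal G$ we have $1-|\bar\xi|\ge\frac12$. Applying Lemma 2 to $f^+$ and to $\psi^+$ gives
$$\Pr(\mathcal G^c)=O(D),\qquad\mathbb E_e[A_{\psi^+}(e,\tau(e));\mathcal G]\le D/9.\tag{20}$$

**Step 3: averaging.** By (20) and Cauchy–Schwarz, restriction to $\mathcal G$ changes the mean of a variable with second moment $o(D)$ by $o(D)$. With (18) and (19), this gives
$$\mathbb E_e[Z;\mathcal G]=o(D),\qquad\mathbb E_e[A_\psi(e,\tau_v);\mathcal G]\le-D+o(D).$$

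Put $\beta=I_d'(v)/I_d(v)$. Concavity gives $|\beta|\le1/a$ and $I_d(v+Z)\le(1+\beta Z)I_d(v)$. By (5), on $\mathcal G$,
$$\frac{\operatorname{Per}_f(C(e,\tau(e)))}{I_d(v)}-1\le\beta Z+A_\psi(e,\tau_v)+C|Y|A_\psi^*+2A_{\psi^+}(e,\tau(e)).$$
The integral of the right side over $\mathcal G$ is at most $-\frac79D+o(D)$. So, eventually, the left side is at most $-D/2$ for some $e$. This proves the continuous case.

**Step 4: lower semicontinuous densities.** If $D=0$, then $f=1$ almost everywhere and $f\le1$ everywhere, so any cap of mass $v$ works.

Otherwise take continuous $0\le f^{(j)}\uparrow f$, and normalize $f^{(j)}+1/j$ to be a density. The deficits tend to $D$ and the barycenters tend to $0$, so the continuous case applies for large $j$. A subsequence of the resulting caps converges to a cap $C$ with $\mu(C)=v$. By monotonicity and continuity, $\operatorname{Per}_{f^{(i)}}(C)\le(1-D/2)I_d(v)$ for each fixed $i$. Let $i\to\infty$. ∎

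### S.7 Proof of Lemma 5

Let $U\in\mathcal A$ have mass $m>0$, and put $f_U=f\mathbb 1_U/m$. The sets $U\cap E$ and $U^c\cup E$ show that
$$\max\{J_f(mv'),\ J_f(1-m+mv')\}\le\operatorname{Per}_f(U)+m^rJ_{f_U}(v').\tag{21}$$
Theorem 2, applied to $f_U$, splits $U$ into two parts of relative masses in $[0.02,0.98]$. The new boundary costs at most $m^r$.

**Step 1: a uniform bound.** To reach a target mass, split the current piece, accept or reject one part, and continue inside the other. After $k$ steps the mass error is at most $0.98^k$. Hence, for all $d$, $f$ and $v$,
$$J_f(v)\le\sum_{k\ge0}0.98^{k/2}\le100.\tag{22}$$

**Step 2: small mass errors are cheap.** Starting from $\mathbb S^d$, split $k$ times, each time keeping the part with the smaller ratio $\operatorname{Per}_f/\mu$. Splitting a piece of mass $m$ raises this ratio by at most $2m^{-1/d}$. The final piece therefore has mass in $[50^{-k},0.98^k]$ and boundary cost at most $2k\,50^{k/d}\,0.98^k$. By (21) and (22), for $v\le50^{-k}$,
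$$J_f(v)\le2k\,50^{k/d}\,0.98^k+100\cdot0.98^{k/2}.$$
So $\sup_fJ_f(v)\to0$ as $d\to\infty$ and $v\to0$. It follows that, as $d\to\infty$, for $E\in\mathcal A$,
$$\mu(E)-v_d\to0\quad\Longrightarrow\quad J_f(v_d)\le\operatorname{Per}_f(E)+o(1).\tag{23}$$
To see this, assume by complementation that $\mu(E)<v_d$, and use (21) with $U=E^c$. Along subsequences, either $m\to0$ or $v'\to0$.

**Step 3: a dichotomy.** As $d\to\infty$, $I_d$ converges uniformly to $I_\infty(v)=\exp(-z_v^2/2)$, where $z_v$ is the standard normal quantile. This function is strictly concave and vanishes at $0$ and $1$. Put
$$\gamma=\limsup_{d\to\infty}\ \sup_{f,v}\,\big(J_f(v)-I_\infty(v)\big)\in[0,100],$$
where $f$ ranges over lower semicontinuous densities. By Möbius invariance it suffices to take centered ones.

Consider any sequence of centered densities with $d\to\infty$ and $v_d\to v\in[0,1]$. After passing to a subsequence, one of the following cases holds.

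*Case I: $x\cdot y\to0$ in $\mu\otimes\mu$-probability.* For nearly orthogonal $x$ and $y$, the variables $\sqrt d\,e\cdot x$ and $\sqrt d\,e\cdot y$ are asymptotically independent standard normals. As in [20], a second moment computation gives $\mu(C(e,\tau_{v_d}))-v_d\to0$ in probability. These caps have mean boundary cost $(1-D)I_d(v_d)$. Markov's inequality and (23) give
$$J_f(v_d)\le(1-D)I_\infty(v)+o(1).\tag{24}$$

*Case II: for a fixed $\delta\in(0,1)$ there are unit vectors $z$ with $\mu(C(z,\delta))\ge\delta$.* Centering gives $\mu\{x\cdot z\le\delta/2\}\ge\delta/3$. By (5),
$$\int_{-1}^1\operatorname{Per}_f(C(z,\tau))\,d\tau\le\frac1{w_0}\int f^r\longrightarrow0.$$
So some cap with $\tau\in(\delta/2,\delta)$ has boundary cost $o(1)$ and mass at least $\delta/3$ on each side.

Apply (21) to this cap if its mass is at least $v_d$, and to its complement otherwise. Along a subsequence we obtain
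$$J_f(v_d)\le m\,(I_\infty(v')+\gamma)+o(1),\qquad v=mv'+(1-m)\iota,\tag{25}$$
with $m\in(0,1)$, $v'\in[0,1]$ and $\iota\in\{0,1\}$. By concavity $mI_\infty(v')\le I_\infty(v)$, and the inequality is strict if $0<v<1$.

**Step 4: conclusion.** Apply the dichotomy to a sequence realizing $\gamma$. Case I gives $\gamma\le0$, and Case II gives $\gamma\le m\gamma$. Hence $\gamma=0$.

Now apply it to any subsequence of the sequence in the lemma. Since $v\in[a,1-a]$, (25) excludes Case II. Then (24) forces $D\to0$. ∎

### S.8 Proof of Theorem 3

Suppose that no pair $d_0(a)$, $c(a)$ works. Then there is a sequence of centered densities with $d\to\infty$, together with $v_d\in[a,1-a]$ and $\epsilon_d\downarrow0$, such that
$$J_f(v_d)>(1-\epsilon_dD)\,I_d(v_d).$$
Lemma 5 gives $D\to0$. Lemma 4 then gives $J_f(v_d)\le(1-D/2)I_d(v_d)$ for large $d$, a contradiction. The identity $J_1=I_d$ is the spherical isoperimetric inequality. ∎

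### S.9 Proof of Corollary 1

By uniformization when $d=2$, and by a Möbius map, we may write $g=f^{2/d}g_0$ with $f$ a smooth, positive, centered density. The $g$-area of $\partial E$ is $|\mathbb S^{d-1}|\operatorname{Per}_f(E)$, and $D=0$ only if $g$ is round. Part 1 is now Theorem 2.

For part 2, average over hemispheres. With $q=\sqrt Q\le0.3486$, Lemma 1 gives
$$\frac{h(g)}{h(g_0)}\le\frac{1-D}{1-\mathbb E_e|b|}\le\frac{1-\frac76q^2}{1-q}\le1.32.$$

For part 3, compactness and lower semicontinuity for sets of finite perimeter give a set of mass exactly $v$ with $\operatorname{Per}_f\le J_f(v)$. Apply Theorem 3. The Cheeger bound follows from the case $v=\frac12$, because hemispheres attain $h(g_0)$. ∎
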